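# A short proof of the validity of strong Chvátal–Gomory cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford and Lodi showed how to strengthen a Chvátal–Gomory cut for a pure integer program in non-negative variables, provided that the right-hand side being rounded is fractional. We prove their theorem by a direct count, which comes down to one chain of inequalities. The proof needs no auxiliary cut, no perturbation parameter and no theory of superadditive functions.

*Keywords:* Integer programming; Cutting planes; Chvátal–Gomory cuts

## 1. Introduction

Rounding down the coefficients of a valid inequality is the most basic source of cutting planes in integer programming (Gomory [5], Chvátal [2]). The rounding discards the fractional parts of the coefficients. When the variables are non-negative integers and the right-hand side is fractional, the *strong Chvátal–Gomory cuts* of Letchford and Lodi [7] recover some of this loss while keeping the coefficients integral. They have been implemented, for instance, in the solver SCIP.

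The purpose of this note is to give a simpler proof of the main theorem of [7], which says that these cuts are valid and dominate the ordinary ones. Section 2 recalls the cuts and the earlier ways of justifying them. Section 3 gives the new proof, followed by two examples and short derivations of two related results from [7]. The cuts themselves are unchanged, and we refer to [7] for computational experience.

We use the following notation. Given $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$, let
$$P=\{x\in\mathbb R^n_+ : Ax\le b\},\qquad P_I=\operatorname{conv}(P\cap\mathbb Z^n),\qquad N=\{1,\dots,n\}.$$
The fractional part $r-\lfloor r\rfloor$ of a real number $r$ is written $f(r)$. Sums with no stated range are over $N$.

## 2. Known results

### 2.1. Chvátal–Gomory cuts and their strong version

Let
$$\sum a_ix_i\le a_0 \tag{1}$$
be valid for $P$, for example a non-negative combination of the rows of $Ax\le b$. The coefficients may have any sign. Write $f_i=f(a_i)$ for $i=0,\dots,n$. The *Chvátal–Gomory (CG) cut* obtained from (1) is
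$$\sum\lfloor a_i\rfloor x_i\le\lfloor a_0\rfloor . \tag{2}$$

Suppose that $f_0>0$, and take an integer $k\ge1$. Divide the interval from $f_0$ to $1$ into $k$ steps of length
$$d=(1-f_0)/k .$$
For $i\in N$, set $p_i=0$ if $f_i\le f_0$. Otherwise, let $p_i$ be the member of $\{1,\dots,k\}$ for which
$$f_0+(p_i-1)d<f_i\le f_0+p_id . \tag{3}$$
The class called $N_p$ in [7] is thus $\{i\in N: p_i=p\}$, and the *strong CG cut* is
$$\sum\big((k+1)\lfloor a_i\rfloor+p_i\big)x_i\le(k+1)\lfloor a_0\rfloor . \tag{4}$$

**Proposition 1** (Letchford and Lodi [7, Theorem 1]). *If $1/(k+1)\le f_0<1/k$, then (4) is valid for $P_I$ and dominates (2).*

### 2.2. Earlier derivations

We know of three routes to Proposition 1.

The proof in [7] rounds twice. It first forms the CG cut of $k$ times (1), which introduces a second partition of $N$, by the value of $\lfloor kf_i\rfloor$. This cut is combined with (1), using multipliers that depend on a small $\varepsilon>0$. One then determines the integer part of each resulting coefficient, rounds again, and converts the second partition back into the first.

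Dash and Günlük [4] obtain the *two-step MIR inequalities* by applying mixed-integer rounding twice, and show that these dominate the tableau form of (4). This gives more than Proposition 1, but one must first establish the larger family and then compare coefficients.

Finally, one can check that the function taking $a_i$ to its coefficient in (4) is non-decreasing and superadditive, and appeal to the general theorem on such functions (see [1,8]). The check splits into cases, according to whether two fractional parts exceed $f_0$ and whether their sum reaches $1$. The survey of Clautiaux, Alves and Valério de Carvalho [3] treats the function from this point of view. As we recall it, larger values of $k$ are also allowed there, so we claim no novelty for dropping the condition $f_0<1/k$ below. (Our account of [3] is from memory, and that of [4] follows its abstract.)

## 3. A counting proof

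The proof uses none of the results above. Two of its ingredients are classical. The integer $y$ is the slack of Gomory's cut [5], and the alternative "$t\le y$ or $t\ge y+1$" is the disjunction behind his mixed-integer cut [6,8]. The count that leads from these to (4) is, to our knowledge, new.

**Theorem 1.** *Let $k\ge1$ be an integer with $f_0\ge1/(k+1)$, and define $d$ and the $p_i$ as in Section 2.1. Then every $x\in\mathbb Z^n_+$ satisfying (1) also satisfies (4). Hence (4) is valid for $P_I$. Moreover, (4) dominates (2).*

**Proof.** Dominance holds because $x\ge0$ and $p_i\ge0$. For validity, note that the hypothesis on $k$ says $d\le f_0$. Let $x\in\mathbb Z^n_+$ satisfy (1), and consider the integers
$$y=\lfloor a_0\rfloor-\sum\lfloor a_i\rfloor x_i,\qquad s=\sum p_ix_i,\qquad t=\sum_{i:\,p_i>0}x_i .$$
Then (1) reads $\sum f_ix_i\le y+f_0$, which forces $y\ge0$, and (4) reads $s\le(k+1)y$.

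Suppose that $s\ge(k+1)y+1$. Since $p_i\le k$, we have $kt\ge s>ky$, so $t\ge y+1>0$. By (3), $f_i>(f_0-d)+dp_i$ whenever $p_i>0$. Therefore
$$
\begin{aligned}
\sum f_ix_i&>(f_0-d)\,t+d\,s\\
&\ge(f_0-d)(y+1)+d\big((k+1)y+1\big)\\
&=f_0(y+1)+kd\,y\;=\;y+f_0 ,
\end{aligned}\tag{5}
$$
contradicting (1). □

Proposition 1 is the case $f_0<1/k$ of Theorem 1.

The count can be put in words. From an item of size $f_i>f_0$ one can cut $p_i$ pieces, with something left over: one large piece of size $f_0$ and $p_i-1$ small pieces of size $d\le f_0$. An item yields at most $k$ pieces, so among $(k+1)y+1$ or more pieces at least $y+1$ are large. But $y+1$ large pieces and $ky$ small ones already fill the capacity $y+f_0$ exactly.

**Example 1.** Take (1) to be $0.5x_1+0.8x_2\le1.4$, with $k=2$. Then $y=1$, and the pieces have sizes $0.4$ and $0.3$. An item of the first type yields one large piece, and an item of the second type yields one large and one small piece. Four pieces would include two large ones and use up at least $0.4+0.4+0.3+0.3=1.4$, leaving no room for the leftovers. Hence $x_1+2x_2\le3$, which is (4). The CG cut (2) is only $0\le1$.

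The next example shows that the hypothesis of Theorem 1 cannot be weakened.

**Example 2.** Let $0<f_0<1/(k+1)$, and take (1) to be
$$\frac{1+f_0}{k+2}\,x_1\le1+f_0 .$$
The coefficient lies strictly between $f_0$ and $1$, so (4) is $p_1x_1\le k+1$ with $p_1\ge1$. This cuts off the integer solution $x_1=k+2$.

The proof in [7] also yields a bound on the *Chvátal rank*, that is, the number of rounds of combining and rounding needed to derive the cut. The bound is not part of Proposition 1, but it can be recovered from the first line of (5). The argument below uses the auxiliary cut of [7] and dispenses with $\varepsilon$.

**Proposition 2** (Letchford and Lodi [7]). *If $1/(k+1)\le f_0<1/k$, then (4) has Chvátal rank at most $2$ with respect to $P$.*

**Proof.** Regard $y$, $s$ and $t$ as affine functions of $x\in P$. We have $\lfloor kf_0\rfloor=0$. For $p_i>0$, (3) gives
$$kf_i>p_i-1+(k+1-p_i)f_0>p_i-1 .$$
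So the CG cut of $k$ times (1) implies $s-t\le ky$ on $P$.

We claim that $s<(k+1)y+1$ at every point of $P$ satisfying this cut. If $t=0$, then $s=0$ and $y\ge0$, and the claim holds. If $t>0$, the first line of (5), which does not use integrality, gives
$$y+f_0>(f_0-d)(s-ky)+ds=f_0\big(s-(k+1)y\big)+y ,$$
and the claim follows on cancelling $y$ and dividing by $f_0$.

Thus the points of $P$ satisfying the cut form a polyhedron that is either empty or one on which $s-(k+1)y$ attains a maximum below $1$. This function has integer coefficients and an integer constant term, so a second rounding gives (4). □

We close with the version for a row of the simplex tableau,
$$x_j+\sum_{i\in Q}\alpha_ix_i=x_j^* , \tag{6}$$
where $Q$ indexes the non-basic variables. It gives the *strong fractional cut* of [7, Theorem 2], and is deduced as in that paper.

**Theorem 2.** *Let $k\ge1$ be an integer with $f(x_j^*)\ge1/(k+1)$. For $i\in Q$, define $p_i$ as in Section 2.1, with $f_0=f(x_j^*)$ and $f_i=f(\alpha_i)$. Then every non-negative integer solution of (6) satisfies*
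$$\sum_{i\in Q}\Big(f(\alpha_i)-\frac{p_i}{k+1}\Big)x_i\ge f(x_j^*) .$$

**Proof.** Theorem 1, applied to the "$\le$" half of (6), gives
$$x_j+\sum_{i\in Q}\Big(\lfloor\alpha_i\rfloor+\frac{p_i}{k+1}\Big)x_i\le\lfloor x_j^*\rfloor .$$
Subtract this from (6). □
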